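# Hidden Reward Memory in Logically-Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the history-dependent rewards whose memory can be withheld from a policy. Logically-Constrained Reinforcement Learning (LCRL) keeps two records of the past: an automaton state, which the policy sees, and an accepting frontier, which only the reward function sees. We replace the frontier by an arbitrary finite-state, prefix-independent reward and ask how much long-run reward is lost by hiding its state. Over Markov Decision Processes (MDPs) with $n$ states, the worst-case loss factor of randomised policies is either bounded, or of order exactly $n$, or infinite. It is finite precisely when the behaviours that can recur without reward are closed under erasing loops. For deterministic policies it is finite only when the hidden memory is irrelevant up to a constant factor. The class of a given reward can be decided in polynomial time. The accepting frontier can always be hidden at a linear price. A slight variant with $f$ goals has an infinite price unless the policy sees $2^f-1$ automaton states.

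## 1 Introduction

MDPs are the usual model for sequential decisions under uncertainty, and their theory assumes that rewards depend on the current transition alone. Rewards derived from Linear Temporal Logic (LTL) do not have this form, since the value of reaching a goal depends on what happened earlier. The standard remedy is to compute the reward with a finite machine and add the state of the machine to that of the MDP [2, 3]. Optimality is preserved, but the policy table grows by the size of the machine.

The LCRL algorithm of Hasanbeig, Abate and Kroening [1] applies this remedy to only part of its memory. Its $Q$-table is indexed by the MDP state and the state of a generalized Büchi automaton. Its reward also depends on the *accepting frontier*, the collection of accepting sets still to be visited in the current round. The frontier takes exponentially many values and is never shown to the policy. Later work treats this omission as a defect and repairs it [4]. We ask instead when such an omission is affordable.

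**Contributions:** We answer this question for every visible deterministic automaton and every hidden finite-state reward that is nonnegative and prefix-independent. The *price of hiding* is the worst ratio, over $n$-state MDPs, between the optimal long-run reward and that of the best stationary policy on the visible states.

For randomised policies the price is $\Theta(1)$, $\Theta(n)$ or infinite, and we characterise each case (Theorem 1). Thus a price that is always finite is at most linear, and a sublinear price is bounded. The same theorem gives a dichotomy for deterministic policies. If transition probabilities are bounded below, the infinite randomised price becomes $2^{\Theta(n)}$ (Theorem 2). The classes can be recognised in polynomial time (Theorem 3).

**Related Work:** The closest work is by Oura, Sakakibara and Ushio [4]. They give an MDP in which no deterministic policy on the LCRL product satisfies the specification, and they add the whole frontier to the state. Theorem 1 identifies all rewards for which deterministic policies fail, and all those for which randomisation helps. Under general partial observation, stationary policies can be arbitrarily poor [5]. Here the dynamics are fully observed and the reward is fixed.

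Earlier structural results concern exact optimality. Randomised stationary policies are optimal for Muller conditions on the states of an MDP [6], which says nothing about how often the goals are visited. Gimbert [7] gives a sufficient condition for deterministic stationary policies to be optimal. Bouyer et al. [8] characterise the objectives for which deterministic policies with a given memory automaton are optimal. Rohwedder and Zenklusen [9] trade memory against approximation for finite-horizon submodular rewards. We know of no earlier classification of rewards by the approximation ratio of stationary policies.

Several of our tools are borrowed. Replacing a policy by a stationary one with the same action frequencies is classical [10]. The idea that a random walk can follow a prescribed itinerary with linear slowdown comes from Coppersmith et al. [11] and Tetali [12]. The slowness of a memoryless walker in a corridor is folklore. Loop erasure appears in Pin's characterisation of reversible automata [13]. Our core is built from the Fischer covers of symbolic dynamics [14], and its inclusion test follows Cai and Frongillo [15].

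**Organization:** Section 2 fixes the model. Section 3 states the classification, and Section 4 shows how to compute it. Section 5 applies it to the accepting frontier and related rewards. All proofs are in the appendices.

## 2 Background

**Definition 1 (MDP).** An MDP $\mathbf M$ over a finite alphabet $\Sigma$ has a finite state set $\mathcal S$, an initial state $s_0$, and a finite nonempty set of actions at each state. Action $a$ in state $s$ emits the letter $\sigma$ and leads to $s'$ with probability $P(s,a,\sigma,s')$.

**Definition 2 (Product MDP).** Let $\mathbf N$ be a complete deterministic automaton over $\Sigma$ whose states $\mathcal Q$ are all reachable from its initial state $q_0$. Let $\mathcal E=\mathcal Q\times\Sigma$ be its set of edges. A *path* is a possibly empty sequence of consecutive edges, viewed as a word over $\mathcal E$. A *run* is an infinite path from $q_0$, and a *factor* is a contiguous subword.

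The product $\mathbf M\otimes\mathbf N$ has states $\mathcal S\times\mathcal Q$ and feeds the letters of $\mathbf M$ to $\mathbf N$. Its $t$-th transition emits the edge $e_t$ taken by $\mathbf N$.

**Definition 3 (Reward Scheme).** A reward scheme consists of a *visible* automaton $\mathbf N$ and a *hidden* deterministic machine with finite state set $\mathcal H$ and initial state $h_0$. The machine reads edges of $\mathbf N$ and pays a nonnegative amount on each transition. We write $R(h,w)$ for its total payment on the path $w$ from state $h$. A *configuration* is a pair $(q,h)$ reachable from $(q_0,h_0)$.

We require *prefix independence*: there is a constant $K_0$ such that
$$|R(h,w)-R(h',w)|\le K_0$$
for all configurations $(q,h)$, $(q,h')$ and all paths $w$ from $q$.

Permanent effects of the past, such as a safety violation, are therefore recorded in $\mathbf N$, as they are in LCRL.

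**Definition 4 (Accepting Frontier [1]).** Let $F_1,\dots,F_f\subseteq\mathcal Q$ be pairwise disjoint, with $f\ge2$. The hidden state is a set $J\subseteq\{1,\dots,f\}$, initially full. When $\mathbf N$ enters $F_j$ with $j\in J$, the machine pays $r_p>0$ and removes $j$ from $J$. If this empties $J$, it is reset to $\{1,\dots,f\}\setminus\{j\}$.

**Definition 5 (Gain).** A policy $\pi$ may randomise and use the whole history. Its gain is
$$U^\pi=\liminf_{t\to\infty}\frac1t\,\mathbb E^\pi R(h_0,e_1\cdots e_t),$$
and $U^*=\sup_\pi U^\pi$. A policy is *stationary* if its action distribution depends only on the current state $(s,q)$ of the product.

For stationary policies and for the optimum, the gain is the limit as $\gamma\to1$ of $(1-\gamma)$ times the discounted utility used in [1].

**Proposition 1 (From [10, 16]).** *In a finite MDP, a stationary deterministic policy maximises each of the following over all policies:*

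1. *the gain of a reward that depends only on the current transition;*
2. *the expectation of a nonnegative, state-dependent payoff received on first entering a target set.*

*Remark 1.* The MDPs of [1] label states rather than transitions, which is a special case. The $\varepsilon$-moves of a limit-deterministic automaton are actions of the product and can be treated as extra letters. Our upper bounds therefore cover that setting. If the state of $\mathbf N$ determines the last letter, splitting MDP states by that letter leaves the product unchanged. The lower bounds then hold for state-labelled MDPs too.

## 3 The Price of Hiding

**Definition 6 (Price).** For a fixed scheme, $\Pi(n)$ is the least $\lambda\ge1$ such that
$$U^*\le\lambda\sup\{U^\pi:\pi\text{ stationary}\}$$
in every MDP with at most $n$ states. It is $\infty$ if no such $\lambda$ exists. The price $\Pi^{\det}(n)$ is defined in the same way for stationary deterministic policies.

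**Problem 1.** Given a reward scheme, determine how $\Pi(n)$ and $\Pi^{\det}(n)$ grow.

The answer depends only on which behaviours can go unrewarded for ever.

**Definition 7 (Idle Path).** A path is *idle* if it occurs infinitely often as a factor of some run with finite total reward. We write $Z$ for the set of idle paths, which by convention includes the empty path.

Equivalently, form the graph of configurations, with arcs labelled by $\mathcal E$. Keep the arcs that lie on a closed walk of reward zero, and drop isolated vertices. A nonempty path is idle exactly when it labels a walk in this *idle graph*, because a run with finite reward eventually stays in one of its components.

Let $\nu(w)$ be the largest number of disjoint non-idle factors of a path $w$.

**Lemma 1.** *There is a constant $K$ such that, for every configuration $(q,h)$ and every path $w$ from $q$,*
$$R(h,w)\le K(\nu(w)+1)\qquad\text{and}\qquad \nu(w)\le K(R(h,w)+1).$$

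Hence the gain of any policy is within a factor $K$ of its *rate*, $\liminf_t\mathbb E\,\nu(e_1\cdots e_t)/t$.

**Definition 8 (Loop-Erasable, Local).** The set $Z$ is *loop-erasable* if, for all words $x,u,y$,
$$xu^ky\in Z\ \text{ for all }k\ge1\quad\Longrightarrow\quad xy\in Z.$$
It is *$k$-local* if a path is idle whenever all its factors of length at most $k$ are idle. It is *local* if it is $k$-local for some $k$.

A 1-local set consists of all paths in a subgraph of $\mathbf N$, so it is loop-erasable. The four classes below are therefore exhaustive and disjoint.

**Theorem 1.** *The prices of every reward scheme are as follows.*

| Class | Idle paths $Z$ | $\Pi(n)$ | $\Pi^{\det}(n)$ |
|---|---|---|---|
| I | 1-local | $\Theta(1)$ | $\Theta(1)$ |
| II | loop-erasable and local, but not 1-local | $\Theta(1)$ | $\infty$ |
| III | loop-erasable, not local | $\Theta(n)$ | $\infty$ |
| IV | not loop-erasable | $\infty$ | $\infty$ |

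*The implied constants depend only on the scheme, and $\infty$ means infinite for all sufficiently large $n$.*

Intuitively, a stationary policy cannot avoid inserting detours into the route that it should follow. In classes I–III these detours act on the hidden progress through a finite group, so a further detour can undo them. The only cost is delay. In class IV a detour can destroy progress that was obtained by rare luck, and the policy cannot tell when it has been lucky.

The infinite price in class IV uses small transition probabilities, but excluding them still leaves an exponential price.

**Theorem 2.** *Fix $p_{\min}\in(0,1/2]$ and admit only MDPs whose positive transition probabilities are at least $p_{\min}$. Then the prices in classes I–III are as in Theorem 1, and $\Pi(n)=2^{\Theta(n)}$ in class IV.*

## 4 Deciding the Class of a Reward

The idle graph is a disjoint union of strongly connected components. It is deterministic: no vertex has two outgoing arcs with the same label. The *language* of a component is the set of labels of its walks.

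**Definition 9 (Core).** In each component of the idle graph, identify the vertices from which the same words can be read. Then, as long as the language of one component is contained in that of another, delete the former. The resulting graph is the *core*. It is *reversible* if no vertex has two incoming arcs with the same label.

The core is again a deterministic union of strongly connected components, and its walks carry exactly the idle paths. Each of its vertices *lies over* a state of $\mathbf N$, namely the common source of its outgoing labels.

**Lemma 2.** *The set $Z$ is loop-erasable if and only if the core is reversible. In that case the following hold.*

- *(a) There is a morphism $\eta$ from $\mathcal E^*$ to a finite group $G$ such that $xzy\in Z$ and $\eta(z)=1$ imply $xy\in Z$.*
- *(b) Each vertex $v$ has a marker: a nonempty word $m_v$ that labels exactly one walk, which is a closed walk at $v$.*
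- *(c) $Z$ is local if and only if no nonempty word labels closed walks at two different vertices. If so, there is $k\ge1$ such that each word of length $k$ labels at most one walk.*
- *(d) $Z$ is 1-local if and only if no two vertices lie over the same state of $\mathbf N$.*

**Algorithm 1 (Classification).**

1. Construct the core.
2. If it is not reversible, return IV.
3. Form the graph of pairs of distinct vertices that move along equal labels. If it has a cycle, return III.
4. If two vertices lie over the same state of $\mathbf N$, return II. Otherwise return I.

**Theorem 3.** *Algorithm 1 returns the class of the scheme in time polynomial in $|\Sigma|$, $|\mathcal Q|$ and $|\mathcal H|$.*

## 5 Case Studies

### 5.1 The Accepting Frontier

**Corollary 1.** *For every automaton, the frontier reward is prefix-independent and has $\Pi(n)=O(n)$. Consider in particular $\square\lozenge a_1\wedge\dots\wedge\square\lozenge a_f$ over the letters $a_1,\dots,a_f$ and a blank, with the automaton that remembers the last letter. Then $\Pi(n)=\Theta(n)$ and $\Pi^{\det}(n)=\infty$.*

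Leaving the frontier out of the state is thus affordable, provided that the policy may randomise.

### 5.2 Related Rewards

The patrolling example in [1] has two goals $\mathsf A,\mathsf B$ and an undesirable region $\mathsf C$. The table classifies several rewards over these letters and a blank $\circ$. Letters that a rule does not mention are ignored, and $\mathbf N$ has one state except in row 2. In each row, two copies of the machine differ in only boundedly many payments, so prefix independence holds.

| | Payment rule | Idle paths | Class |
|---|---|---|---|
| 1 | Pay for a goal that differs from the previous goal (the frontier reward) | $\mathsf A$ or $\mathsf B$ is absent | III |
| 2 | As 1, and $\mathbf N$ stores the previous goal | paths of self-loops | I |
| 3 | As 1, but the first goal after $\mathsf C$ is always paid | at most one of $\mathsf A,\mathsf B,\mathsf C$ occurs | III |
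| 4 | As 1, but the first goal after $\mathsf C$ is never paid | a $\mathsf C$ separates any $\mathsf A$ from any $\mathsf B$ | IV |
| 5 | Pay for a $\mathsf B$ at most $d$ steps after an $\mathsf A$ | no such pair occurs | IV |
| 6 | Pay for a goal equal to the previous goal | the goals alternate | III |
| 7 | As 6, over the alphabet $\{\mathsf A,\mathsf B\}$ | the goals alternate | II |

The witnesses for class IV are $\mathsf A\mathsf C^k\mathsf B$ and $\mathsf A\circ^{dk}\mathsf B$. Row 5 shows that a reward can depend on a short window and still have an infinite price. In row 6, inserting a letter can destroy a payment, yet the price is finite.

### 5.3 Comparison with Full Augmentation

For some rewards a full augmentation, as in [4], cannot be shortened at all. The *restart reward* over $\{a_1,\dots,a_f,\mathsf C\}$ stores the set of goals seen since the last payment or the last $\mathsf C$. When this set becomes full, the machine pays 1 and empties it. The machine has $2^f-1$ states, and making it visible gives price 1.

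**Corollary 2.** *With any visible automaton that has fewer than $2^f-1$ states, the restart reward is in class IV.*

## 6 Conclusion

We have determined the order of the price of hiding for all finite-state, prefix-independent rewards. Loop erasure separates finite from infinite prices, and locality separates bounded from linear ones. Both properties can be tested on the reward alone, before any environment is chosen.

These results concern the reward that stationary policies can attain. They make no claim about the convergence of Q-learning or about satisfaction probabilities, and the constants have not been optimised. It remains open to classify rewards that are not prefix-independent, and policies that have a small memory of their own.

## Appendix 1

**Lemma 1.** *$R(h,w)\le K(\nu(w)+1)$ and $\nu(w)\le K(R(h,w)+1)$.*

*Proof.* A nonempty idle path earns nothing from some configuration, so it earns at most $K_0$ from any configuration. Cut $w$ from the left into shortest non-idle pieces and an idle remainder. There are at most $\nu(w)$ pieces, each an idle path followed by one edge. This gives the first inequality.

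Let $d$ be the number of configurations. Reading a non-idle factor uses an arc outside the idle graph. Such an arc either pays a positive amount or leaves a strongly connected component of the graph of unpaid arcs. The latter cannot happen $d$ times without a payment in between. Hence there are at least $\lfloor\nu(w)/d\rfloor$ positive payments, which gives the second inequality. ∎

**Theorem 1 (upper bounds).** *$\Pi^{\det}(n)=O(1)$ in class I, $\Pi(n)=O(1)$ in classes I and II, and $\Pi(n)=O(n)$ in class III.*

We use Lemma 2, whose proof in Appendix 4 is independent of the other appendices. Two more lemmas are needed.

Given $\mathbf M$, fix an optimal stationary deterministic policy of the MDP on triples $(s,q,h)$, by Proposition 1. For a reachable recurrent class $B$ of its Markov chain, let $g_B$ be the average reward in $B$. Let $X_B$ be the set of product states $\xi=(s,q)$ that occur in $B$, and let $\mu(\xi,a)$ be the stationary state-action frequencies.

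The *projection* $\pi_B$ chooses $a$ at $\xi\in X_B$ with probability proportional to $\mu(\xi,a)$. Its chain on $X_B$ is irreducible, since its graph is the image of that of $B$. The balance equations for $\mu$ show that each transition $\tau=(\xi,e,\xi')$ has the same stationary frequency $\mu(\tau)$ under $\pi_B$ as in $B$.

A stationary policy *secures* $\rho$ on $X_B$ if, from every state of $X_B$, it stays in $X_B$ and has $\liminf_t\nu(e_1\cdots e_t)/t\ge\rho$ almost surely. Let $\rho_B$ be the largest number that $\pi_B$ secures. By irreducibility it suffices to check one initial state.

For a closed walk $W$ with label $w$, put $\bar\nu(W)=\lim_j\nu(w^j)/j$. The limit exists by superadditivity.

**Lemma 3.**

- *(a) If for every $B$ some stationary policy secures $g_B/\lambda$ on $X_B$, then some stationary policy has gain at least $U^*/(K\lambda)$.*
- *(b) Let $\kappa$ be a nonnegative cost on the transitions of $\pi_B$, extended additively to walks. If $\bar\nu(W)\le b\,\kappa(W)$ for every closed walk $W$, then $g_B\le Kb\sum_\tau\mu(\tau)\kappa(\tau)$.*

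*Proof.* (a) Let $\psi(\xi)=\max\{g_B:\xi\in X_B\}$, or $0$ if there is no such class. Consider the problem in which the agent may stop at any product state $\xi$ and receive $\psi(\xi)$. Proposition 1 applies to it once stopping is added as an action. Let $V$ be its value, and let $\xi_0=(s_0,q_0)$.

Simulating the optimal policy until it enters a recurrent class shows that $V(\xi_0)\ge U^*$. Under every policy, $V(\xi_t)$ is a nonnegative supermartingale. Applying this to the irreducible chain $\pi_B$ shows that $V$ is constant on $X_B$. Call $B$ *tight* if this constant is $g_B$. Choose a maximal family of tight classes with pairwise disjoint sets $X_B$, and let $D$ be the union of these sets.

An optimal stopping policy almost surely stops only where $\psi=V$. If the payoff there is positive, the state lies in $X_B$ for a tight class $B$. By maximality $X_B$ meets $D$, so $\pi_B$ leads on to $D$ without changing $V$. The agent can therefore obtain $V(\xi_0)$ in expectation by stopping only in $D$, with payoff $V$. By the supermartingale property, stopping at the first entry to $D$ is at least as good.

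By Proposition 1, some stationary policy achieves this much on first entry to $D$. Use it outside $D$, and use the given policies on the chosen sets $X_B$. By Fatou's lemma the resulting rate is at least $V(\xi_0)/\lambda$. Lemma 1 gives the bound on the gain.

(b) The stationary flow in $B$ is a nonnegative combination of cycles, with weights $\theta_i$. Let cycle $i$ earn $R_i$ and project to the closed walk $W_i$. Applying Lemma 1 to many laps gives $R_i\le K\bar\nu(W_i)$. Hence
$$g_B=\sum_i\theta_iR_i\le Kb\sum_i\theta_i\kappa(W_i)=Kb\sum_\tau\mu(\tau)\kappa(\tau).\qquad∎$$

The next bound is a weak form of those in [11, 12].

**Lemma 4.** *Let an irreducible chain on $N$ states have stationary transition frequencies $c(i,j)$. Let $T(i,j)$ be the expected first time $t\ge1$ at which the chain started at $i$ is at $j$. Then $\sum_{i,j}c(i,j)T(i,j)\le3N$.*

*Proof.* Write $c(i)$ for the stationary law and $P$ for the transition matrix. Since $T(i,i)=1/c(i)$, each diagonal term is at most 1.

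For $i\ne j$, let $\varphi(l)$ be the probability of reaching $i$ before $j$ from $l$, with $\varphi(i)=1$ and $\varphi(j)=0$. By stationarity,
$$\tfrac12\sum_{l,l'}c(l,l')\bigl(\varphi(l)-\varphi(l')\bigr)^2=\sum_lc(l)\varphi(l)\bigl(\varphi(l)-P\varphi(l)\bigr)=c(i)\bigl(1-P\varphi(i)\bigr).$$
The escape probability identity [17, Ch. 2], valid for every irreducible chain, says that the right side equals $1/(T(i,j)+T(j,i))$.

The left side is the energy of $\varphi$ in the network with conductances $(c(l,l')+c(l',l))/2$. By the Dirichlet principle it is at least $1/\mathrm{Res}(i,j)$, where $\mathrm{Res}$ is effective resistance. Thus $T(i,j)\le\mathrm{Res}(i,j)$. Foster's theorem [17, Ch. 3] states that conductance times effective resistance sums to $N-1$ over the edges. The off-diagonal terms therefore sum to at most $2(N-1)$. ∎

*Proof of the upper bounds.*

**Class I.** Here $\nu(w)$ is the number of non-idle edges of $w$. By Proposition 1, a stationary deterministic policy on the product maximises the rate. Lemma 1 gives $\Pi(n)\le\Pi^{\det}(n)\le K^2$, where we take $K\ge1$.

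**Class II.** Take $k$ from Lemma 2(c), and run $\pi_B$ as a two-sided stationary chain with transitions $(\xi_{t-1},e_t,\xi_t)$. Let $\delta$ be the probability that $e_{-k+1}\cdots e_{k+1}$ is not idle. By the ergodic theorem, non-idle windows of length $2k+1$ have frequency $\delta$. Choosing disjoint windows greedily gives
$$\rho_B\ge\frac{\delta}{2k+1}.\tag{1}$$

Let $\alpha_t$ be the last vertex of the walk in the core labelled $e_{t-k+1}\cdots e_t$. Let $\beta_t$ be the first vertex of the walk labelled $e_{t+1}\cdots e_{t+k}$. Each is $\bot$ if there is no such walk. If $e_{-k+1}\cdots e_{k+1}$ is idle, then uniqueness of these walks implies that $\alpha_0\xrightarrow{e_1}\beta_1$ is an arc and that $\alpha_1=\beta_1$.

For each $\xi\in X_B$, draw $\chi(\xi)$ from the law of $\alpha_0$ given $\xi_0=\xi$, and draw $\chi'(\xi)$ from the law of $\beta_0$ given $\xi_0=\xi$. Make all draws independent of each other and of the chain. By the Markov property,

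- $(\chi(\xi_0),e_1,\chi'(\xi_1))$ has the law of $(\alpha_0,e_1,\beta_1)$;
- $(\chi(\xi_1),\chi'(\xi_1))$ has the law of $(\alpha_1,\beta_1)$.

Consequently $\chi(\xi_0)\xrightarrow{e_1}\chi(\xi_1)$ is an arc of the core with probability at least $1-2\delta$. Fix an outcome of $\chi$ for which this bound holds.

Let $\kappa(\xi,e,\xi')$ be $0$ if $\chi(\xi)\xrightarrow{e}\chi(\xi')$ is an arc, and $1$ otherwise. Then $\sum_\tau\mu(\tau)\kappa(\tau)\le2\delta$. A walk of cost zero has an idle label, so $\bar\nu(W)\le\kappa(W)$ for every closed walk. Lemma 3(b) and (1) give
$$g_B\le2K\delta\le2K(2k+1)\rho_B.$$
Lemma 3(a) now gives $\Pi(n)=O(1)$.

**Class III.** Take $\eta$ and $G$ from Lemma 2(a). For a transition $\tau=(\xi,e,\xi')$, start $\pi_B$ at $\xi$. Say that it *imitates* $\tau$ at the first time $t\ge1$ with
$$e_t=e,\qquad\xi_t=\xi',\qquad\eta(e_1\cdots e_{t-1})=1.$$
Let $\kappa(\tau)$ be the expectation of this time.

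The triples $(\xi_t,e_t,\eta(e_1\cdots e_t))$ form a Markov chain. Fix one of its recurrent classes. It has at most $n|\mathcal E||G|$ states, because $e_t$ determines the automaton component of $\xi_t$. Each of its transitions
$$i=(\xi,\cdot,g)\ \longrightarrow\ j=(\xi',e,g\,\eta(e))$$
projects to $\tau=(\xi,e,\xi')$, and cancellation in $G$ gives $T(i,j)=\kappa(\tau)$. The stationary law of the class projects to the unique stationary law of $\pi_B$. The frequencies of the transitions above $\tau$ therefore sum to $\mu(\tau)$. Lemma 4 shows that every $\kappa(\tau)$ is finite and that
$$\sum_\tau\mu(\tau)\kappa(\tau)\le3n|\mathcal E||G|.\tag{2}$$

Let $W$ be a closed walk with label $w$. Start $\pi_B$ at its first state, and wait for the transitions of $W$ to be imitated one after another, lap after lap. By the strong Markov property, the lap times are independent and identically distributed with mean $\kappa(W)$.

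After $j$ laps the emitted path is $w^j$ with some words $z$ inserted, each having $\eta(z)=1$. By Lemma 2(a), these insertions leave non-idle factors non-idle. The emitted path therefore has at least $\nu(w^j)$ disjoint non-idle factors. The law of large numbers gives $\bar\nu(W)\le\rho_B\,\kappa(W)$.

Lemma 3(b) and (2) yield $g_B\le3Kn|\mathcal E||G|\rho_B$. Lemma 3(a) now gives $\Pi(n)=O(n)$. ∎

## Appendix 2

**Theorem 1 (lower bounds).** *For large $n$, $\Pi^{\det}(n)=\infty$ in classes II–IV, $\Pi(n)=\Omega(n)$ in class III, and $\Pi(n)=\infty$ in class IV.*

*Proof.* By Lemma 1 it suffices to compare rates. An action *spells* a path if it emits the letters of that path in order, passing through fresh states that have one action each.

In each construction the spelled paths, called *blocks*, are closed paths at one state $q$ of $\mathbf N$. A fixed initial segment takes $\mathbf N$ to $q$. The automaton state is then a function of the MDP state, so it gives the policy no extra information. We write $\ell$ for the greatest length of a block.

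**Deterministic policies in classes II and III.** By Lemma 2(d), two vertices $v\ne v'$ lie over the same state. Take one decision state with two actions, which spell $m_v$ and $m_{v'}$ and then return. A stationary deterministic policy repeats one marker and has rate zero. The path $m_vm_{v'}$ is not idle, since a walk with this label would be at both $v$ and $v'$ between the markers. Alternating the actions therefore has positive rate.

**Class III.** By Lemma 2(c), some nonempty word $u$ labels closed walks at two vertices $v\ne v'$. Build a corridor of decision states $1,\dots,L$, in which every move between neighbours spells $u$. Add a loop at $1$ that spells $m_v$ and a loop at $L$ that spells $m_{v'}$. This MDP has $O(L)$ states.

The path $m_vu^{L-1}m_{v'}$ is not idle. Shuttling between the two loops therefore has rate at least $1/(2L\ell)$.

All words in $\{u,m_v\}^*$ and in $\{u,m_{v'}\}^*$ are idle. Apart from the initial segment, every non-idle factor must therefore meet both loops and contain a crossing of the corridor.

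A stationary policy defines a birth-and-death chain on $1,\dots,L$. If the ends are not in a common recurrent class, its rate is zero. Otherwise, let $c_i$ be the stationary frequency of the move from $i$ to $i+1$, which equals that of the opposite move. Then $\sum_ic_i\le1/2$. The identity in the proof of Lemma 4, applied to a path, shows that the mean number of moves in a round trip is
$$\sum_{i=1}^{L-1}\frac1{c_i}\ \ge\ 2(L-1)^2.$$
The rate is thus at most $1/(L-1)^2$. Taking $L$ proportional to $n$ gives $\Pi(n)=\Omega(n)$.

**Class IV.** Choose $x,u,y$ such that $xu^ky\in Z$ for all $k\ge1$ but $xy\notin Z$. Replace $u$ by a power whose partial map on the vertices of the core is idempotent. Complete a walk labelled $xuy$ to a closed walk
$$v_0\xrightarrow{x}v_1\xrightarrow{u}v_2\xrightarrow{y}v_3\xrightarrow{z}v_0.$$
By idempotence, $u$ labels a closed walk at $v_2$. In particular $v_1$ and $v_2$ lie over the same state of $\mathbf N$.

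Put $b=yzx$. Both $u$ and $bu$ label closed walks at $v_2$, so every sequence of blocks $u,b$ without two consecutive blocks $b$ is idle. On the other hand, $bb$ contains $xy$ and is not idle.

For $0<p<1$, take one decision state with two actions, both of which return to it:

- *wait* spells $ub$ with probability $p$, and $u$ otherwise;
- *act* spells $b$, followed by a geometric number of blocks $u$ that is at least one and has mean $1/p$.

The number of states does not depend on $p$.

A policy with memory waits until it sees $ub$, acts once, and repeats. Each cycle produces $bb$ and has on average $2/p+2\le4/p$ blocks. Its rate is at least $p/(4\ell)$.

Suppose that a stationary policy acts with probability $\theta$. Every non-idle factor after the initial segment straddles a boundary between two blocks $b$. Such a boundary arises only when a *wait* ending in $b$ is followed by *act*. This happens with probability at most $p\theta$ per decision, while the mean time per decision is at least $\theta/p$. The rate is therefore at most $p^2$, and it is zero if $\theta=0$.

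Letting $p\to0$ gives $\Pi(n)=\infty$, and hence $\Pi^{\det}(n)=\infty$. ∎

## Appendix 3

**Theorem 2.** *If positive transition probabilities are at least $p_{\min}$, the prices in classes I–III are unchanged, and $\Pi(n)=2^{\Theta(n)}$ in class IV.*

*Proof.* The lower bounds for classes II and III use deterministic MDPs, which proves the first claim.

For the lower bound in class IV, put $p=2^{-j}$ and modify the last construction by tossing a fair coin with each block $u$.

- The action *wait* spells blocks $u$ and returns at the first tail. If it first gets $j$ heads, it spells $b$ and returns.
- The action *act* spells $b$, and then spells blocks $u$ until it gets $j$ consecutive heads.

This uses $O(j)$ states. A *wait* has $O(1)$ expected length and ends in $b$ with probability $p$. The mean number of blocks $u$ in an *act* is $2^{j+1}-2\in[1/p,2/p]$. As before, memory achieves rate $\Omega(p)$ and stationary policies achieve at most $p^2$. The ratio is $\Omega(2^j)$.

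For the upper bound, let $B$ be a class with $g_B>0$. It contains a simple cycle of length $O(n)$ with positive reward. A number of laps that depends only on the scheme earns more than $K_0$, and so spells a non-idle path.

At each state of $X_B$, choose uniformly among the at most $|\mathcal H|$ actions that $B$ uses there. From any state of $X_B$, this policy reaches the cycle and completes those laps within $l=O(n)$ steps with probability at least $(p_{\min}/|\mathcal H|)^l$. It therefore secures $2^{-O(n)}$. Since $g_B$ is at most the largest payment, Lemma 3(a) gives $\Pi(n)\le2^{O(n)}$. ∎

## Appendix 4

**Lemma 2.** *$Z$ is loop-erasable if and only if the core is reversible, and in that case (a)–(d) hold.*

*Proof.* We first show that every vertex $v$ has a *synchronising word*: one that labels some walk, and labels only walks that end at $v$.

Let $\Gamma$ be the component of $v$. Among the words that label a walk in $\Gamma$, choose $w$ with the fewest end vertices in the whole core. One of these is some $v_1\in\Gamma$. Suppose that there is another, $v_2$. We find a word $z$ that is readable from $v_1$ but not from $v_2$.

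- If $v_2\in\Gamma$, such a word exists after possibly exchanging $v_1$ and $v_2$, because they were not identified.
- If $v_2$ lies in another component $\Gamma'$, take a word in the language of $\Gamma$ but not of $\Gamma'$. Precede it by the label of a walk from $v_1$ to a vertex where it can be read.

Then $wz$ labels a walk in $\Gamma$ and, by determinism, has fewer end vertices than $w$. This is a contradiction. So $w$ synchronises to $v_1$, and appending the label of a walk to $v$ gives the required word.

Suppose that $Z$ is loop-erasable, and that arcs labelled $e$ lead from $v$ and $v'$ to the same vertex. Then $v$ and $v'$ lie in one component. Let $u$ label a closed walk at $v$ that starts with $e$. For every $k\ge1$, the word $u^k$ leads from $v'$ to $v$. Let $x$ synchronise to $v'$, and let $y$ be readable from $v$. Then $xu^ky\in Z$ for all $k\ge1$, so $xy\in Z$, and hence $y$ is readable from $v'$. By symmetry the same words are readable from both vertices, so $v=v'$. Thus the core is reversible.

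Conversely, suppose that the core is reversible.

(a) Each label acts on the vertices as a partial injection. Extend it to a permutation, and let $\eta$ be the resulting morphism. If $\eta(z)=1$, every walk labelled $z$ is closed, so it can be cut out of a walk labelled $xzy$. This proves (a). Taking $z=u^k$, where $k$ is the order of $\eta(u)$, shows that $Z$ is loop-erasable.

(b) By reversibility, a word that synchronises to $v$ labels exactly one walk. Precede it by the label of a nonempty walk from $v$ to the start of that walk. The new word still synchronises to $v$, and its unique walk is closed.

(c) Suppose that a nonempty $u$ labels closed walks at $v\ne v'$. The path $m_vu^km_{v'}$ is not idle. Each of its factors of length at most $k$ lies in one of the idle paths $m_vu^k$ and $u^km_{v'}$. Since $k$ is arbitrary, $Z$ is not local.

Suppose that there is no such $u$, and let $k\ge1$ be at least the square of the number of vertices. Two distinct walks with the same label are at different vertices at all times, by determinism and reversibility. If they had length $k$, some pair of vertices would repeat and give such a $u$. So every word of length $k$ labels at most one walk. If all factors of length $k+1$ of a longer path are idle, their walks agree on the overlaps and combine into one walk. Hence $Z$ is $(k+1)$-local.

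(d) If $v\ne v'$ lie over the same state, then $m_vm_{v'}$ is a non-idle path all of whose edges are idle. If no two vertices do, arcs labelled by consecutive edges are themselves consecutive, so $Z$ is 1-local. ∎

**Theorem 3.** *Algorithm 1 is correct and runs in polynomial time.*

*Proof.* Correctness is Lemma 2. All steps are standard graph searches or automaton minimisations, except the test of whether the language of a component $\Gamma$ is contained in that of $\Gamma'$.

For this test, maintain a vertex $v$ of $\Gamma$ and a set $Y$, initially all vertices of $\Gamma'$. Choose $v'\in Y$, and search the graph of vertex pairs for a shortest word $z$ that is readable from $v$ but not from $v'$.

If there is none, inclusion holds, because every word of $\Gamma$ is a factor of one readable from $v$. Otherwise replace $v$ and $Y$ by their images under $z$, which makes $Y$ smaller. If $Y$ becomes empty, the concatenation of the chosen words refutes inclusion. There are at most $|\Gamma'|$ iterations. ∎

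## Appendix 5

**Corollary 1.** *The frontier reward is prefix-independent and has $\Pi(n)=O(n)$. For the stated automaton it is in class III.*

*Proof.* After a reset at time $t$, the next reset occurs at the first time $t'$ such that the automaton visits every $F_j$ during $[t,t']$. This time is a nondecreasing function of $t$. Moreover, any copy of the machine resets at least once during such an interval.

For two copies started from different frontiers, induction now shows that the $i$-th reset of either copy comes no later than the $(i+1)$-th reset of the other. Their numbers of resets differ by at most one. Each interval between resets earns $(f-1)r_p$, and the initial and final parts earn at most $fr_p$ each. Prefix independence holds with $K_0=3fr_p$.

A run has finite reward exactly when it visits some $F_j$ finitely often. A nonempty path is therefore idle exactly when it is a factor of a closed path that avoids some $F_j$. If $xu^ky$ is idle for all $k\ge1$, then $u$ is closed. Erasing it from such a closed path containing $xuy$ shows that $xy$ is idle. Hence $Z$ is loop-erasable and $\Pi(n)=O(n)$.

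For the stated automaton, $F_j$ consists of the state that remembers $a_j$. From the state that remembers the blank, read $a_1\circ^ka_2\cdots a_f$. This path is not idle. Each of its factors of length at most $k$ avoids $F_1$ or $F_2$, and can be closed up while still avoiding it. Thus $Z$ is not local. ∎

**Corollary 2.** *With fewer than $2^f-1$ visible states, the restart reward is in class IV.*

*Proof.* The payments of two copies of the machine interleave, as above, until the first $\mathsf C$, and they agree afterwards. So the reward is prefix-independent.

Let $\Gamma$ be a bottom strongly connected component of the graph of unpaid arcs between configurations. Reading $\mathsf C$ and then a proper subset $I$ of the goals pays nothing. Hence $\Gamma$ contains a configuration with hidden state $I$ for each of the $2^f-1$ proper subsets. Two of these configurations have the same visible state. Call them $(q,I)$ and $(q,I')$, named so that $I\not\subseteq I'$. Define three paths:

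- $x$ labels a walk in $\Gamma$ that starts by reading $\mathsf C$ and ends at $(q,I)$;
- $u$ labels a closed walk in $\Gamma$ at $(q,I')$ that starts by reading $\mathsf C$;
- $y$ starts at $q$ and reads the goals outside $I$.

Since $\mathsf C$ empties the hidden set, $u$ also leads from $(q,I)$ to $(q,I')$ without payment. From $(q,I')$ the path $y$ is unpaid, because the goals in $I\setminus I'$ remain missing. It therefore stays in $\Gamma$, and $xu^ky$ is idle for every $k\ge1$.

After its last $\mathsf C$, the path $xy$ reads every goal. It earns a payment from every configuration, so it is not idle. Hence $Z$ is not loop-erasable. ∎
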